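# Extremal Quantizers for Multiple Hypotheses: Sharp Depth Bounds and Distribution-Free Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—An observation, whose distribution depends on which of $M$ hypotheses is true, is quantized to one of $D$ levels. The attainable $M$-tuples of output distributions form a convex set. For $M=2$, Tsitsiklis showed that its extreme points come from likelihood-ratio quantizers. For general $M$, they come from quantizers that compare linear scores of the likelihood vector in stages, each stage breaking ties left by the preceding ones. We determine how many stages are needed. Let $s$ be the least dimension of an affine subspace that contains the normalized likelihood vector with positive probability. Then $(M-1-s)(D-1)+1$ stages suffice if $s\le1$, and $(M-s)(D-1)$ suffice if $s\ge2$. These bounds are attained for all $M\ge3$, $D\ge2$, and $0\le s\le M-1$. We also prove a quantitative form of the extreme point theorem for arbitrary distributions. The distance in probability from a quantizer to the one-stage quantizers is at most twice the largest mean deviation, in variational distance, of a convex decomposition of its output distributions. No smaller factor is valid for all $M$ and $D$.**

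## I. INTRODUCTION

Consider a sensor that observes a random variable $Y$ and must report one of $D$ messages, which is then used to discriminate between hypotheses $H_1,\dots,H_M$. All that matters about the quantizer $\gamma$ is the collection $q(\gamma)$ of distributions of the message under the $M$ hypotheses. As $\gamma$ ranges over the randomized quantizers, $q(\gamma)$ ranges over a compact convex set $\overline Q$, and many design problems are solved at extreme points of this set.

The main theorem of Tsitsiklis [14, Proposition 3.2] concerns $M=2$. It states that, whatever the two distributions are, $q(\gamma)$ can be extreme only if $\gamma$ is a likelihood-ratio quantizer (LRQ). For $M\ge3$, the same paper identifies the exposed points and describes the other extreme points only as limits. Later work on sequential detection relies on such approximations [15]. Extensions to locally private channels appear in [11], [7], and [12].

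An exact description for $M\ge3$ requires several stages of tie-breaking, an idea that goes back to Olech's work on ranges of integrals [10]. The number of stages is understood in two opposite situations. If $Y$ takes finitely many values, then $\overline Q$ is a partition polytope [1], and one stage suffices. If the likelihood vector puts no mass on hyperplanes, the extremal partitions are the hierarchical power diagrams, and their recursive construction ends after at most $D-1$ stages. This was shown recently, for prescribed message probabilities, by Whitmeyer [16] and, for bounded densities, by Bourne, Gallouët, Mérigot, and Natale [3]. Their recursion discards the cell boundaries. In the generality of [14], boundaries of every dimension can carry mass, and the ways in which different boundaries are divided constrain one another.

We make two main contributions. First, we find the exact worst-case number of stages for every $M\ge3$, every $D$, and every degree of singularity of the likelihood vector. Second, we strengthen the extreme point theorem to an inequality: if $q(\gamma)$ is nearly extreme, in the sense that its convex decompositions have small spread, then $\gamma$ nearly coincides with a one-stage likelihood quantizer. The inequality is linear, needs no assumption on the distributions, and has the best constant that is independent of $M$ and $D$. To our knowledge, it is new even for $M=2$.

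### Summary of the paper

Section II defines lexicographic likelihood quantizers and recalls why they correspond to the extreme points of $\overline Q$. Section III bounds their depth and shows that the bound is attained when $M\ge3$. Section IV treats nearly extremal quantizers. Section V derives consequences for optimal quantization and for decentralized detection with a randomizing fusion center.

## II. QUANTIZERS

Let $M,D\ge2$, and let $\mathcal P_1,\dots,\mathcal P_M$ be the distributions of $Y$ under the hypotheses. Put
$$\mathcal P=\frac1M\sum_i\mathcal P_i,\qquad L_i=\frac1M\frac{d\mathcal P_i}{d\mathcal P}(Y).$$
The likelihood vector $L=(L_1,\dots,L_M)$ takes values in the unit simplex $\Delta\subset\mathbb R^M$. Unless a hypothesis is indicated, probabilities, expectations, and "a.s." refer to $\mathcal P$.

A *deterministic quantizer* is a measurable function of $Y$ with values in the set $\{1,\dots,D\}$ of *labels*. A *quantizer* selects one of finitely many deterministic quantizers at random, independently of $Y$. We write $\gamma$ both for the quantizer and for its output. Let $q(\gamma)$ be the $M\times D$ matrix with entries $\Pr(\gamma=d\mid H_i)$. The set $\overline Q$ of these matrices is convex and compact [6], [14, Section II].

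For a matrix $a$ with columns $a_1,\dots,a_D\in\mathbb R^M$, let $\langle a,x\rangle=M^{-1}\sum_{i,d}a_{id}x_{id}$. Then
$$\langle a,q(\gamma)\rangle=E[a_\gamma\cdot L]. \tag{2.1}$$
Every affine function of $\ell\in\Delta$, including a constant, can be written as $u\cdot\ell$ for some $u\in\mathbb R^M$.

*Definition 2.1:* a) A *rule* with $r\ge1$ stages is a sequence $a^1,\dots,a^r$ of $M\times D$ matrices. The *score* of label $d$ at stage $k$ is $a^k_d\cdot\ell$. The *survivors* at $\ell\in\Delta$ are given by $S_0(\ell)=\{1,\dots,D\}$ and
$$S_k(\ell)=\operatorname*{arg\,min}_{d\in S_{k-1}(\ell)}a^k_d\cdot\ell .$$
Two rules are *equivalent* if their final sets of survivors at $L$ agree a.s.

b) A quantizer $\gamma$ is a *lexicographic likelihood quantizer* (LLQ) if $S_r(L)=\{\gamma\}$ a.s. for some rule. The least possible $r$ is its *depth*.

The LLQ's of depth one are the unambiguous likelihood quantizers (ULQ's) of [14]. The next two statements are the form that the classical lexicographic description [10] takes in this setting. We include the short proofs.

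*Lemma 2.1:* Given a rule, let $F_0=\overline Q$, and let $F_k$ be the set of minimizers of $\langle a^k,\cdot\rangle$ over $F_{k-1}$.

a) We have $q(\gamma)\in F_k$ if and only if $\gamma\in S_k(L)$ a.s.

b) Every $x\in\overline Q$ lies in the relative interior of $F_r$ for some rule.

*Proof:* a) We use induction on $k$. If $\gamma\in S_{k-1}(L)$ a.s., then (2.1) gives
$$\langle a^k,q(\gamma)\rangle\ge E\Big[\min_{d\in S_{k-1}(L)}a_d^k\cdot L\Big].$$
Equality holds exactly when $\gamma\in S_k(L)$ a.s., and it is attained by $\gamma=\min S_k(L)$.

b) Start with $a^1=0$. As long as $x$ is on the relative boundary of $F_{k-1}$, a supporting hyperplane gives $a^k$ such that $x\in F_k$ and $\dim F_k<\dim F_{k-1}$. This process must stop. Q.E.D.

*Proposition 2.1:* The matrix $q(\gamma)$ is an extreme point of $\overline Q$ if and only if $\gamma$ is an LLQ.

*Proof:* Each $F_k$ is a face of $\overline Q$. If $\gamma$ is an LLQ, then $F_r=\{q(\gamma)\}$, so $q(\gamma)$ is extreme. Conversely, if $q(\gamma)$ is extreme, Lemma 2.1(b) gives a rule with $F_r=\{q(\gamma)\}$. The quantizers $\min S_r(L)$ and $\max S_r(L)$ then have the same distribution, so they agree a.s. Thus $S_r(L)$ is a.s. a singleton, and it contains $\gamma$. Q.E.D.

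The procedure in Lemma 2.1(b) is known in optimization as facial reduction [2], and the depth is the analog of the singularity degree [13]. Counting dimensions bounds the depth by $M(D-1)$.

## III. THE DEPTH OF EXTREMAL QUANTIZERS

Let $s$ be the least dimension of an affine subspace of $\mathbb R^M$ that contains $L$ with positive probability. Thus $0\le s\le M-1$. We have $s=0$ when $L$ has an atom, and $s=M-1$ when $L$ has a density on $\Delta$. Define
$$R(M,D,s)=\begin{cases}(M-1-s)(D-1)+1,& s=0,1,\\[2pt] (M-s)(D-1),& s\ge2.\end{cases}$$

The following two propositions form our first main result.

*Proposition 3.1:* Every rule is equivalent to a rule with at most $R(M,D,s)$ stages. In particular, $q(\gamma)$ is an extreme point of $\overline Q$ if and only if $\gamma$ is an LLQ of depth at most $R(M,D,s)$.

*Proposition 3.2:* Let $M\ge3$, $D\ge2$, and $0\le s\le M-1$. There exist distributions $\mathcal P_1,\dots,\mathcal P_M$ with this value of $s$, and an LLQ whose depth is exactly $R(M,D,s)$.

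With three hypotheses, for example, the worst-case depth is $2D-1$ in general, $D$ if $L$ has no atoms, and $D-1$ if $L$ puts no mass on lines.

### The Upper Bound

*Proof of Proposition 3.1:* Take a rule whose number $r$ of stages is least in its equivalence class. We may assume that $r\ge2$.

For $0\le k\le r$, let $G_k$ be the graph on the labels in which $d\ne e$ are joined if the event $\{d,e\}\subset S_k(L)$ has positive probability. For such an edge, let $U^k_{de}$ be the smallest linear subspace of $\mathbb R^M$ that contains $L$ a.s. on that event. By the definition of $s$,
$$\dim U^k_{de}\ge s+1.$$
Let $\rho_k$ be $D$ minus the number of connected components of $G_k$.

Write $[u;d,e]$ for the matrix whose column $d$ is $u$, whose column $e$ is $-u$, and whose other columns are zero. Let
$$W_k=\sum_{\{d,e\}\in G_k}[U^k_{de};d,e].$$
The graphs $G_k$ and the spaces $W_k$ decrease with $k$. Also, $\rho_0=D-1$ and $\dim W_0\le M(D-1)$.

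Labels that survive $k$ stages have equal scores at all of them. Hence $a^1,\dots,a^k$ are orthogonal to $W_k$. If $W_k=W_{k-1}$, it follows that $S_k(L)=S_{k-1}(L)$ a.s., and stage $k$ could be deleted. Therefore $\dim W_k<\dim W_{k-1}$.

Fix $k\ge1$, call the components of $G_k$ *blocks*, and put $t=\rho_{k-1}-\rho_k$. A matrix in $W_k$ has two properties: its columns sum to zero over each block, and it remains in $W_k$ if all columns outside one block are set to zero.

Contract each block to a point in $G_{k-1}$, and choose a spanning forest of the resulting multigraph. It has $t$ edges $\{d_j,e_j\}$. With $U_j=U^{k-1}_{d_je_j}$, we have
$$W_k\oplus\bigoplus_{j=1}^t[U_j;d_j,e_j]\subset W_{k-1}. \tag{3.1}$$
To see that the sum is direct, consider $w+\sum_j[u_j;d_j,e_j]$ with $w\in W_k$. Delete edge $j$ from the forest, and add the columns in the blocks that remain connected to $d_j$. The result is $u_j$. Thus the column sums over the blocks determine every $u_j$.

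It follows that
$$\dim W_{k-1}-\dim W_k\ge\max\{1,(s+1)t\}. \tag{3.2}$$
The same argument, applied to a spanning forest of $G_k$ itself, gives $\dim W_k\ge(s+1)\rho_k$.

The right-hand side of (3.2) is at least $st+1$. Thus the nonnegative integer $\dim W_k-s\rho_k$ decreases at every stage. Its initial value is at most $(M-s)(D-1)$, which proves the result for $s\ge2$. For the other two cases we need the following lemma.

*Lemma 3.1:* If $s\le1$ and $1\le k<r$, then $\dim W_{k-1}-\dim W_k\ge(s+1)t+1$.

*Proof:* Suppose that the difference equals $(s+1)t$. We will merge stages $k$ and $k+1$, contradicting the minimality of $r$.

*Step 1: Stage $k$ only selects a block.* Equality now holds in (3.1) for every spanning forest, and every $U_j$ has dimension $s+1$. Call an edge of $G_{k-1}$ *crossing* if it joins different blocks. Each crossing edge belongs to some spanning forest, so its subspace has dimension $s+1$.

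If an edge $\{d,e\}$ of $G_{k-1}$ lies within a block, the matrices in $[U^{k-1}_{de};d,e]$ have zero block sums, and so belong to $W_k$. Hence $d$ and $e$ have equal scores on $U^{k-1}_{de}$ at stage $k$. Furthermore, $S_k(L)$ is a.s. contained in a single block, which we call $B(L)$. Therefore
$$S_k(L)=S_{k-1}(L)\cap B(L)\quad\text{a.s.}$$

We will find a vector $u_B$ for each block $B$ such that the stage
$$b_d=a^{k+1}_d+u_B,\qquad d\in B, \tag{3.3}$$
when applied to $S_{k-1}(L)$, a.s. eliminates every label outside $B(L)$. Within a block, this stage ranks labels as $a^{k+1}$ does. It will therefore leave exactly $S_{k+1}(L)$, as desired.

*Step 2: Where blocks compete.* Given a crossing edge $\{d,e\}$, put $U=U^{k-1}_{de}$. Let $T$ be the set of labels whose scores agree with those of $d$ on all of $U$ at each of the first $k-1$ stages. Then $e\in T$. We call $(U,T)$ a *group*. The set $I=U\cap\Delta$ is a point if $s=0$ and a segment if $s=1$.

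On the event $\{d,e\}\subset S_{k-1}(L)$, we have a.s.
$$L\in I\quad\text{and}\quad S_{k-1}(L)=T. \tag{3.4}$$
For $s=0$ this is immediate. For $s=1$, a label outside $T$ can tie with $d$ through $k-1$ stages at no more than one point of $I$, and points have probability zero.

Thus the events (3.4), one for each group, have positive probability. Up to a null set, they cover the event that $S_{k-1}(L)$ meets more than one block. Moreover, any two labels of $T$ form an edge of $G_{k-1}$ whose subspace contains $U$, since no proper subspace of $U$ contains $L$ with positive probability. If that edge is crossing, its subspace equals $U$.

*Step 3: The choice of vectors for one group.* We arrange that (3.3) has the required effect on the event (3.4). If $s=0$, then $B(L)$ is constant on this event, and it suffices to add a large constant to the scores of all other blocks.

Let $s=1$, and parametrize $I$ affinely by $\tau$. By Steps 1 and 2, for each block $B$ meeting $T$, the labels of $T\cap B$ have a common affine score $g_B(\tau)$ at stage $k$. The sets
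$$I_B=\{\tau: g_B(\tau)<g_{B'}(\tau)\text{ for every other block }B'\text{ meeting }T\}$$
are disjoint intervals, and $L$ lies in $I_{B(L)}$ a.s. on (3.4). List the blocks with nonempty intervals from left to right as $B_1,\dots,B_p$, and choose points $\tau_1\le\dots\le\tau_{p-1}$ separating these intervals.

Let $h_B(\tau)$ be the least score of a label of $T\cap B$ at stage $k+1$. This is a Lipschitz function. Choose the vectors $u_{B_j}$ so that, on $I$,
$$(u_{B_{j+1}}-u_{B_j})\cdot\ell=h_{B_j}(\tau_j)-h_{B_{j+1}}(\tau_j)-C(\tau-\tau_j).$$
For large $C$, the best score (3.3) in $T\cap B_{j+1}$ minus the best score in $T\cap B_j$ has the sign of $\tau_j-\tau$. Hence $B_j$ is strictly best among $B_1,\dots,B_p$ on $I_{B_j}$, except possibly at its endpoints. Give the remaining blocks large constant offsets. This has the required effect.

*Step 4: The choices are compatible.* Step 3 remains valid if one common vector is added to all the $u_B$ chosen for a group. Form the bipartite graph that joins each group $(U,T)$ to the blocks meeting $T$. If this graph is a forest, we can visit the groups so that each meets at most one block whose vector has already been fixed. A translation then makes the choices agree.

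Suppose instead that there is a cycle. It consists of distinct groups $(V_1,T_1),\dots,(V_p,T_p)$ and distinct blocks $B_1,\dots,B_p$, with $p\ge2$, and labels
$$d_j\in T_j\cap B_j,\qquad e_j\in T_j\cap B_{j+1},\qquad B_{p+1}=B_1.$$
By Step 2, $\{d_j,e_j\}$ is a crossing edge with subspace $V_j$. Choose a spanning forest containing the first $p-1$ of these edges.

For $u\in V_p$, decompose $[u;d_p,e_p]$ according to (3.1). The block sums show that its component on edge $j<p$ is $-[u;d_j,e_j]$, and that its other forest components vanish. Hence $u\in V_j$ for all $j$. Since the dimensions are equal, $V_1=\dots=V_p$. We also obtain
$$\sum_{j=1}^p[u;d_j,e_j]\in W_k .$$
Restricting this matrix to $B_2$, we see that either $d_2=e_1$, or $[u;d_2,e_1]\in W_k$ for all $u\in V_1$. In both cases $d_2$ and $e_1$ have equal scores on $V_1$ at the first $k$ stages. Thus $T_1=T_2$, and the first two groups coincide. This contradiction shows that there is no cycle. Q.E.D.

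For $s\le1$, Lemma 3.1 shows that the nonnegative integer $\dim W_k-(s+1)\rho_k$ decreases at each of the first $r-1$ stages. Therefore $r-1\le(M-1-s)(D-1)$. The assertion about extreme points now follows from Proposition 2.1. Q.E.D.

### The Bound is Attained

*Proof of Proposition 3.2:* Put $n=M-1\ge2$. Let $\mu$ be a probability measure on $\mathbb R^n$ with bounded support and mean $\bar z$. Let $\Lambda$ be an isomorphism from $\mathbb R^n$ onto the vectors in $\mathbb R^M$ with zero sum. For small $\epsilon>0$, the formulas
$$L(z)=M^{-1}\mathbf 1+\epsilon\Lambda(z-\bar z),\qquad d\mathcal P_i=ML_i\,d\mu$$
define $M$ hypotheses with $\mathcal P=\mu$. The possible scores are exactly the affine functions of $z$.

We will specify finitely many affine subspaces, called *charged flats*. We take $\mu$ to be the normalized sum of their Lebesgue measures, restricted to the cube $[-D-2,D+2]^n$. A charged point receives unit mass before normalization. Then $s$ is the least dimension of a charged flat. All open sets below are taken inside the cube.

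Consider any rule representing a deterministic quantizer $\gamma$. Suppose that labels $d\ne e$ have equal scores on a charged flat $A$ at all stages before $k$. We use two observations, in which $f_1,\dots,f_D$ denote the scores at stage $k$.

- **(O1)** If $\gamma=d$ on a nonempty relatively open set $O\subset A$, then the rule has at least $k$ stages, and $f_d\le f_e$ on the closure of $O$.
- **(O2)** If a hyperplane $A'$ of $A$ cuts a ball of $A$ into open halves labeled $d$ and $e$, then $f_d=f_e$ on $A'$.

Indeed, at almost every point of $O$, label $e$ survives the first $k-1$ stages, while $d$ is the only final survivor. This and continuity prove (O1). Applying (O1) to both halves gives (O2).

In both constructions, each label $m\ge2$ has a vector $g_m(z)$ of affine functions. We say that $m$ *claims* $z$ if $g_m(z)$ is zero or its first nonzero entry is negative. Let $A^m_i$ be the flat on which the first $i$ entries of $g_m$ vanish, with $A^m_0=\mathbb R^n$.

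**Case 1: $s\ge1$.** Let $c=\min\{n-s+1,n-1\}$. Write $v_m=z_1$ for odd $m$ and $v_m=z_2$ for even $m$. Define the $c$-dimensional vectors
$$g_m(z)=(m-v_m,\ z_3,\dots,z_{c+1}).$$
Charge the flats $A^m_i$ with $i\le n-s$. Note that $c-1\le n-s\le c$.

Let $\gamma(z)$ be the largest label that claims $z$, or $1$ if there is none. This is an LLQ. To represent it, take $m=D,\dots,2$ in turn, and use stages in which label $m$ receives the successive entries of $g_m$ and then $-1$, while all other labels receive zero.

Let $p_j$ be the point with $v_j=j$, $v_{j-1}=j-1$, and all other coordinates zero. For $j\ge3$, a point near $p_j$ has label $j$ if $j$ claims it. Otherwise it has label $j-1$ where $v_{j-1}>j-1$, and label $j-2$ where $v_{j-1}<j-1$. A point near $p_2$ has label $2$ if $2$ claims it, and label $1$ otherwise.

Now consider any rule representing $\gamma$. Say that a stage has *type* $(m,i)$ if its scores satisfy
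$$f_1=\dots=f_{m-1}\ \text{everywhere},\qquad f_m=f_1\ \text{on }A^m_i .$$
Type $(m,i)$ implies type $(m,i+1)$, and type $(m,c)$ implies type $(m-1,0)$. We claim that if all stages before $k$ have type $(m,i)$, with $i<c$, then stage $k$ has type $(m,i+1)$.

For $m=2$, this is (O2) near $p_2$. For $m\ge3$, take $3\le j\le m$, and set $i_j=0$ if $j<m$ and $i_m=i$. Applying (O2) in $\mathbb R^n$ near $p_j$ gives $f_{j-1}=f_{j-2}$ on the hyperplane $\{v_{j-1}=j-1\}$. Applying it twice in $A^j_{i_j}$, once on each side of that hyperplane, gives
$$f_{j-1}=f_j=f_{j-2}\quad\text{on }A^j_{i_j+1}.$$
This flat is not contained in the hyperplane, so $f_{j-1}=f_{j-2}$ everywhere. The claim follows.

By induction, the first $c(D-2)+n-s$ stages all have type $(2,n-s)$. Labels $1$ and $2$ are then still tied on the charged flat $A^2_{n-s}$, and (O1), applied near $p_2$, requires another stage. The depth is thus at least $c(D-2)+n-s+1$. This equals $(n-1)(D-1)+1$ if $s=1$, and $(n-s+1)(D-1)$ if $s\ge2$, as required.

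**Case 2: $s=0$.** Define
$$g_m(z)=(m-z_1,\ z_2,\dots,z_{n-1},\ (-1)^mz_n),\qquad \Pi=\{z_n=0\}.$$
Charge all the flats $A^m_i$ and $A^m_i\cap\Pi$, for $0\le i\le n$. The flat $A^m_n$ is the point $p_m=(m,0,\dots,0)$.

Call a label $m$ *eligible* at $z$ if $(-1)^mz_n\ge0$. Let $\gamma(z)$ be the largest eligible label that claims $z$, or the smallest eligible label if there is none. This is an LLQ: begin with the scores $-(-1)^mz_n$, and continue as in Case 1.

The cells resemble two staggered rows of bricks, one on each side of $\Pi$. We use three of their properties.

- **(B1)** For $2\le j\le D$, a point with $j<z_1<j+1$ has label $j$ if $(-1)^jz_n\ge0$, and label $j-1$ otherwise.
- **(B2)** For $j\ge3$, a point with $|z_1-j|<1$ and $(-1)^jz_n>0$ has label $j$ if $j$ claims it, and label $j-2$ otherwise. The point $p_j$ has label $j$.
- **(B3)** A point of $\Pi$ near $p_2$ has label $2$ if $2$ claims it, and label $1$ otherwise.

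For $m\ge3$, a stage now has *type* $(m,i)$ if the following hold: $f_1,\dots,f_{m-1}$ agree on $\Pi$; those among them with indices of equal parity agree everywhere; and $f_m=f_{m-2}$ on $A^m_i$. A stage has type $(2,i)$ if $f_2=f_1$ on $A^2_i\cap\Pi$. Again, type $(m,i)$ implies type $(m,i+1)$, and type $(m,n)$ implies type $(m-1,0)$.

The first stage of any rule representing $\gamma$ has type $(D,0)$. Indeed, (B1) and (O2) show that all scores agree on $\Pi$. By (B2) and (O2), $f_j-f_{j-2}$ also vanishes on $\{z_1=j\}$, and hence everywhere.

Suppose that all stages before $k$ have type $(m,i)$, where $m\ge3$ and $i<n$. We show that stage $k$ has type $(m,i+1)$. For $2\le j<m$, let $\phi_j$ be the restriction of $f_j-f_{j-1}$ to $\Pi$. By (B1) and (O1), $\phi_j\le0$ on the part of the cube in $\Pi$ where $j\le z_1\le j+1$. By (B3) and (O2), $\phi_2$ vanishes where $z_1=2$. For $3\le j<m$, (B2) and (O2) give $\phi_j+\phi_{j-1}=0$ where $z_1=j$. Both terms are nonpositive there, so both vanish. Consequently,
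$$\phi_j=\lambda_j(j-z_1),\qquad \lambda_j\ge0,\qquad \lambda_j=0\ \text{ for } j\le m-2 .$$

We next use the atom at $p_m$. By (B2), an open half of the line $A^m_{n-1}$, ending at $p_m$, has label $m-2$. Labels $m$ and $m-2$ have been tied on this line. The point $p_m$ itself has label $m$, and labels $m$ and $m-1$ have been tied there. Two applications of (O1) yield
$$f_{m-2}(p_m)\le f_m(p_m)\le f_{m-1}(p_m). \tag{3.5}$$
Since $\phi_{m-1}(p_m)=-\lambda_{m-1}$, we conclude that $\lambda_{m-1}=0$ and that equality holds throughout (3.5).

Thus $f_1,\dots,f_{m-1}$ agree on $\Pi$. For $3\le j<m$, the function $f_j-f_{j-2}$ vanishes on both $\Pi$ and $\{z_1=j\}$, and hence everywhere. Finally, $f_m=f_{m-2}$ on $A^m_{i+1}$. This follows from (B2) and (O2) if $i\le n-2$, and from equality in (3.5) if $i=n-1$. Stage $k$ therefore has type $(m,i+1)$.

By induction, the first $1+n(D-2)$ stages have type $(2,0)$. Applying (B3) and (O2) successively in $A^2_i\cap\Pi$, for $i=0,\dots,n-2$, shows that the first $n(D-1)$ stages have type $(2,n-1)$. Labels $1$ and $2$ are then still tied at the atom $p_2$. Hence the depth is at least $n(D-1)+1$.

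In both cases, Proposition 3.1 gives the reverse inequality. Q.E.D.

### Binary Hypotheses

The restriction $M\ge3$ in Proposition 3.2 cannot be dropped. When $M=2$, the cells of an LLQ are intervals of $\tau=\ell_2$, which recovers the LRQ's of [14]. Number the nonempty cells from left to right, with thresholds $\tau_j$. At a first stage, let the score of cell $j+1$ exceed that of cell $j$ by $\tau_j-\tau$, and give unused labels large scores. At a second stage, let this difference be $-1$ if $\tau_j$ belongs to a cell numbered above $j$, and $+1$ otherwise. Thus two stages suffice for every $D$.

## IV. NEARLY EXTREMAL QUANTIZERS

For an $M\times D$ matrix $v$, let $\|v\|=(2M)^{-1}\sum_{i,d}|v_{id}|$. Then $\|q(\gamma)-q(\gamma')\|$ is the variational distance between the two output distributions, averaged over the hypotheses.

*Definition 4.1:* For $x\in\overline Q$, let
$$\sigma(x)=\sup\sum_j\lambda_j\|x^j-x\|,$$
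where the supremum is over all finite convex decompositions $x=\sum_j\lambda_jx^j$ with $x^j\in\overline Q$. For a quantizer $\gamma$, let
$$\delta(\gamma)=\inf\{\Pr(\gamma\ne\gamma'):\gamma'\text{ is a ULQ}\}.$$

A point $x$ is extreme exactly when $\sigma(x)=0$. Note that $\sigma(q(\gamma))$ depends on $\gamma$ only through its output distributions, whereas $\delta(\gamma)$ concerns the labels given to individual observations. Our second main result relates the two.

*Proposition 4.1:* a) For all $M$ and $D$, all distributions $\mathcal P_1,\dots,\mathcal P_M$, and every quantizer $\gamma$,
$$\delta(\gamma)\le2\,\sigma(q(\gamma)). \tag{4.1}$$

b) The factor $2$ cannot be replaced by a smaller constant independent of $M$ and $D$.

*Proof:* a) Let $x=q(\gamma)$, and fix $\sigma'>\sigma(x)$. The convex hull $Z$ of
$$\{(z-x,\|z-x\|):z\in\overline Q\}$$
is compact and does not contain $(0,\sigma')$. By strict separation, there are $a$ and $\beta$ such that $\beta t-\langle a,v\rangle<\beta\sigma'$ for all $(v,t)\in Z$. Since $(0,0)\in Z$, we have $\beta>0$, and we may take $\beta=1$. Thus
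$$\|z-x\|+\langle a,x-z\rangle\le\sigma',\qquad z\in\overline Q. \tag{4.2}$$

Put $f_d=a_d\cdot L$. Given $\xi\in[0,1]^D$, let $\gamma'$ be a deterministic quantizer that minimizes $f_d+\xi_d$ over $d$. By the definition of variational distance,
$$E[\xi_\gamma-\xi_{\gamma'}]\le\|q(\gamma')-x\|.$$
Taking $z=q(\gamma')$ in (4.2) and using (2.1), we obtain
$$E\Big[f_\gamma+\xi_\gamma-\min_e(f_e+\xi_e)\Big]\le\sigma',\qquad \xi\in[0,1]^D. \tag{4.3}$$
The same matrix $a$ works for every $\xi$, so we may average over $\xi$. The next lemma turns this average into a probability of disagreement.

*Lemma 4.1:* Fix $f\in\mathbb R^D$ and a label $d$. Let $\theta$ be uniform on $[0,1]^D$, and let $\xi$ be uniform on $\{0,1\}^D$. Then
$$\Pr\Big(f_d+\theta_d\ge\min_{e\ne d}(f_e+\theta_e)\Big)\le2E\Big[f_d+\xi_d-\min_e(f_e+\xi_e)\Big].$$

*Proof:* The function
$$\psi(w)=\max\Big\{0,\ f_d+1-\min_{e\ne d}(f_e+w_e)\Big\}$$
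is convex and does not depend on $w_d$. Integrating first over $\theta_d$ shows that the probability on the left is at most $E\psi(\theta)$.

Given $\theta$, generate the $\xi_e$ as independent Bernoulli variables with means $\theta_e$. Then $\xi$ is uniform on $\{0,1\}^D$, and Jensen's inequality gives $E\psi(\theta)\le E\psi(\xi)$.

The expression in brackets on the right is nonnegative, and it equals $\psi(\xi)$ when $\xi_d=1$. This event has probability $1/2$ and is independent of $\psi(\xi)$. The lemma follows. Q.E.D.

Let $\gamma_\theta$ minimize $(a_d+\theta_d\mathbf 1)\cdot L=f_d+\theta_d$. For each value of $L$, ties occur only on a null set of $\theta$. By Fubini's theorem, $\gamma_\theta$ is a ULQ for almost every $\theta$. Apply Lemma 4.1 conditionally on $(L,\gamma)$, with $d=\gamma$, and then use (4.3). This gives
$$\int_{[0,1]^D}\Pr(\gamma\ne\gamma_\theta)\,d\theta\le2\sigma'.$$
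Hence $\delta(\gamma)\le2\sigma'$. Letting $\sigma'$ decrease to $\sigma(x)$ proves (4.1).

b) Let $M=D$ and $0<\epsilon<1$. Let $Y$ range over the two-element subsets of $\{1,\dots,D\}$, and let $\mathcal P$ be uniform on these pairs. Put
$$\mathcal P_i=(1-\epsilon)\mathcal P+\epsilon\mathcal P_i',$$
where $\mathcal P_i'$ is uniform on the pairs containing $i$. The average of the $\mathcal P_i$ is $\mathcal P$, and
$$L_i=\frac{1-\epsilon}{D}+\frac\epsilon2\,1_{\{i\in Y\}}.$$

Let $\gamma$ choose one of the two elements of $Y$ by a fair coin. It disagrees with every deterministic quantizer with probability at least $1/2$, so $\delta(\gamma)\ge1/2$.

For the scores $-L_d$, the set of survivors is $Y$. By Lemma 2.1(a), $q(\gamma)$ lies in the corresponding face. Every term with positive weight in a convex decomposition of $q(\gamma)$ lies in that face, and so is of the form $q(\gamma')$ with $\gamma'\in Y$ a.s.

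For a set $A$ of labels, only pairs with exactly one element in $A$ contribute to $\Pr(\gamma'\in A)-\Pr(\gamma\in A)$. Therefore
$$|\Pr(\gamma'\in A)-\Pr(\gamma\in A)|\le\frac{|A|(D-|A|)}{2\binom D2}\le\frac{D}{4(D-1)}.$$
Under $\mathcal P_i$, the bound increases by at most $\epsilon$. Thus
$$\sigma(q(\gamma))\le \frac{D}{4(D-1)}+\epsilon.$$
Letting $D\to\infty$ and $\epsilon\to0$ proves the assertion. Q.E.D.

The linear order in (4.1) is also correct when $\sigma$ is small. If the hypotheses are identical, $D=2$, and $\gamma$ takes the value $2$ with probability $p\le1/2$, then $\delta=p$ and $\sigma=2p(1-p)$.

We add some comments on earlier work. When $\sigma=0$, Proposition 4.1 says that an extremal quantizer is a limit in probability of ULQ's. This contains the approximation statement in [14, Corollary 5.1]. Robust versions of Chow's theorem (see [5] and its references) also infer closeness of functions from moments. They start from a given threshold function and use properties of the underlying distribution, while (4.1) needs neither. The left-hand side of (4.3) is a margin loss, similar to the one used for multiclass classification in [4].

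## V. OPTIMAL QUANTIZATION AND DECENTRALIZED DETECTION

### Convex Criteria

For a continuous convex criterion, [14, Proposition 5.2] shows that ULQ's approach the optimal value. We can now describe a quantizer that attains it and, under strong convexity, all quantizers that nearly attain it.

*Proposition 5.1:* Let $J:\overline Q\to\mathbb R$ be continuous and convex.

a) Some LLQ of depth at most $R(M,D,s)$ maximizes $J(q(\gamma))$.

b) Suppose that, for some $\kappa>0$, every finite convex decomposition $x=\sum_j\lambda_jx^j$ in $\overline Q$ satisfies
$$J(x)\le\sum_j\lambda_j\big(J(x^j)-\kappa\|x^j-x\|^2\big).$$
If $J(q(\gamma))\ge\max_{\overline Q} J-\epsilon$, then $\delta(\gamma)\le2\sqrt{\epsilon/\kappa}$.

*Proof:* The maximum is attained at an extreme point, so a) follows from Proposition 3.1. In b), every decomposition of $x=q(\gamma)$ satisfies $\kappa\sum_j\lambda_j\|x^j-x\|^2\le\epsilon$. The Cauchy–Schwarz inequality gives $\sigma(x)\le\sqrt{\epsilon/\kappa}$, and Proposition 4.1 applies. Q.E.D.

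### Constrained Problems

Problems of the Neyman–Pearson type may require randomization on cell boundaries. Call $\gamma$ a *boundary-randomized LLQ with $r$ stages* if $\gamma\in S_r(L)$ a.s. for a rule in which no two labels have identical coefficient vectors at all stages. Such a quantizer is deterministic unless $L$ lies in one of at most $\binom D2$ hyperplanes through the origin.

*Proposition 5.2:* For every quantizer $\gamma$, there are a boundary-randomized LLQ $\gamma'$ with at most $R(M,D,s)$ stages and a $D\times D$ stochastic matrix $K$ such that $q(\gamma)=q(\gamma')K$.

*Proof:* The set of $x\in\overline Q$ such that $q(\gamma)=xK$ for some stochastic $K$ is nonempty and compact. Over this set, maximize $\Psi(x)=\sum_d|x_d|$, the sum of the Euclidean lengths of the columns. Choose a maximizer $x=q(\gamma')$ with as few nonzero columns as possible. No two nonzero columns are proportional, since merging them would preserve $\Psi$ and could be undone by a stochastic matrix.

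By Lemma 2.1 and Proposition 3.1, $x$ is in the relative interior of $F_r$ for a rule with $r\le R(M,D,s)$, and $\gamma'\in S_r(L)$ a.s. Suppose that two labels $d,e$ with nonzero columns have identical coefficients at all stages. Replacing the output $e$ by $d$ keeps it among the survivors, so $x+[x_e;d,e]\in F_r$. Hence, for small $\eta>0$,
$$x'=x-\eta[x_e;d,e]\in F_r.$$
We recover $x$ from $x'$ by changing $e$ to $d$ with probability $\eta/(1+\eta)$. Thus $x'$ is feasible. The strict triangle inequality gives
$$\Psi(x')-\Psi(x)=|x_d-\eta x_e|+\eta|x_e|-|x_d|>0,$$
a contradiction.

Finally, add suitable large constants to the first-stage scores of the unused labels. This distinguishes them from each other and from the used labels, and keeps $\gamma'$ among the survivors. Q.E.D.

*Corollary 5.1:* Consider finitely many sensors whose observations are conditionally independent under each hypothesis. Suppose that they randomize independently and report to a fusion center that is allowed to randomize. Every attainable collection of conditional distributions of the final decision is also attained with boundary-randomized LLQ's at all sensors. Each uses at most $R(M,D,s)$ stages, where $s$ refers to that sensor's likelihood vector.

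*Proof:* Replace each quantizer by the one in Proposition 5.2. The fusion center applies the corresponding matrices $K$ independently to the messages, and then uses its original rule. Q.E.D.

*Remarks:*

1) Corollary 5.1 covers any objective and any constraints expressed through the error probabilities, for any $M$. Unlike the binary result [14, Proposition 6.1], it allows the fusion center to randomize.

2) The idea of improving a quantizer by moving two messages apart comes from [9] and [16], where the underlying law puts no mass on hyperplanes. In that case, [16] also characterizes the quantizers that cannot be improved. Proposition 5.2 holds for arbitrary distributions, but it does not assert that every boundary-randomized LLQ is unimprovable.

3) Hierarchical subdivisions of large depth were constructed in [8], where only full-dimensional cells are assigned. This corresponds to $s=M-1$. The additional stages in Proposition 3.2 for smaller $s$ are forced by the mass on the boundaries.
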